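# Two Clusters Are Too Many: Planar Log-Concave Mixtures Have No Bi-Lipschitz Euclidean Embedding under the 2-Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned embeddings replace the 2-Wasserstein distance $W$ by a Euclidean distance between codes. The known obstructions to doing this with bounded distortion use measures with very many separated atoms, which leaves the hope that data with a few regular clusters can always be embedded. We show that this hope fails with two clusters in the plane. Uniform distributions on unions of two convex planar sets admit no bi-Lipschitz, coarse or uniform embedding into Hilbert space. In the unit disc, preserving their distances down to a resolution $r$ requires distortion $\Omega\big(\sqrt{\log(1/r)/\log\log(1/r)}\big)$. The same bound holds for densities within a factor 2 of the uniform density on two suitably close squares.

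We also prove a dimension-free upper bound. Fix a mixture of $k$ log-concave measures in the unit ball of $\mathbb R^d$. The distributions whose density relative to this mixture lies in $[1/\kappa,\kappa]$ embed at resolution $r$ with distortion $O(\kappa k^{3/2}\log^2(k\kappa/r))$. For fixed $k,\kappa,d\ge2$, the worst-case distortion of such cohorts therefore lies between two positive powers of $\log(1/r)$.

## 1 Introduction

Comparing every pair in a large cohort of distributions by optimal transport (OT) is expensive. Wasserstein Wormhole (Haviv et al., 2024) avoids this cost by training an encoder whose Euclidean distances imitate OT distances. It performs well on thresholded images, shapes and single-cell data. Its analysis bounds the error using the spectrum of a given distance matrix, and does not say which properties of the distributions make a good embedding possible.

A natural candidate is that real distributions have few clusters, each with a simple shape. One cluster is indeed harmless in the simplest setting: among densities bounded above and below on a convex body, $W$ is equivalent to a Hilbert norm (Loeper, 2006; Peyre, 2018). This suggests a question. *Do mixtures of $k$ log-concave measures embed with a distortion that depends only on $k$, or at least only on $k$ and the dimension?*

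We show that they do not, even for $k=d=2$. Our cohorts consist of two convex regions separated by a narrow gap. They contain near pairs and far pairs whose distances differ by an arbitrarily large factor. Yet every normalized encoder places the far pairs, on average, essentially no farther apart than the near pairs. This holds for every architecture and latent dimension.

Few clusters still help. When all members of a cohort are bounded reweightings of one mixture, we construct an encoder with polylogarithmic distortion in every dimension. The clusters may overlap, be arbitrarily thin, or have arbitrarily small weights. At a cost polynomial in the dimension, they may also move between members.

| Cohort, supported in the unit ball | Distortion at resolution $r$ |
|---|---|
| $\kappa$-reweightings of the uniform measure on one convex body | $\le\kappa$ (known) |
| Uniform measures on unions of two convex planar sets | $\gtrsim\sqrt{\log(1/r)/\log\log(1/r)}$ |
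| 2-reweightings of two squares, with a gap depending on $r$ | $\gtrsim\sqrt{\log(1/r)/\log\log(1/r)}$ |
| $\kappa$-reweightings of one mixture of $k$ log-concave measures | $\lesssim\kappa k^{3/2}\log^2(k\kappa/r)$ |
| The same, with $k$ fixed shapes in arbitrary affine positions | $\lesssim\kappa k^{5/2}d^2\log^{7/2}(k\kappa/r)$ |

*Table 1. Summary of the bounds.*

## 2 Prior Work

Neural Wasserstein embeddings were developed by Courty et al. (2017) and Haviv et al. (2024). For $W_1$ there are multiscale constructions (Tong et al., 2021) and lower bounds for embedding into $L_1$ (Khot & Naor, 2006; Naor & Schechtman, 2007; Gartland et al., 2026).

The closest negative result for $W=W_2$ is due to Andoni, Naor & Neiman (2018). They embed the square root of any finite metric into the Wasserstein space over $\mathbb R^3$, using chains of atoms interrupted by gaps. We borrow their observation that moving a small mass across a gap has cost linear in that mass. They also report that finite subsets of planar $\sqrt{W_1}$ embed into planar $W_2$. Together with the sketching lower bound of Andoni, Krauthgamer & Razenshteyn (2018), this already obstructs coarse Hilbert embeddings of *unrestricted* planar measures. Our contribution is that two log-concave components suffice, so the geometry can no longer be encoded in a complicated support. The passage from embeddings to characters of an abelian group follows Aharoni et al. (1985) and Khot & Naor (2006).

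On the positive side, Letrouit & Mérigot (2026) prove bi-Hölder bounds for linearized OT, sliced and kernel embeddings under moment conditions. These apply to more general measures than our upper bounds, and give a distortion that is a power of $1/r$. Alberts et al. (2025) obtain a Hilbertian distance that is topologically equivalent to $W$ on compact sets. Like them, we condition on Gaussian observations, an idea from stochastic localization (Eldan, 2013).

## 3 Preliminaries

### 3.1 Optimal Transport

For measures of equal mass, $W(\mu,\nu)^2$ is the minimum of $\int|x-y|^2d\pi$ over their couplings $\pi$. We write $B$ for the closed unit ball. The symbols $\lesssim,\gtrsim,c,C$ refer to universal constants.

A probability measure is *log-concave* if it has a log-concave density on some affine subspace; point masses are allowed. A *$k$-template* is a mixture $\rho=\sum_i\alpha_i\rho_i$ of at most $k$ log-concave measures supported in $B$. For $\kappa\ge1$, its *reweightings* are the probability measures in
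$$\mathcal R(\rho,\kappa)=\{\mu:\ \rho/\kappa\le\mu\le\kappa\rho\}.$$

We use three standard facts.

- **(F1)** Let $f,f'$ be compactly supported densities with $f-f'=\operatorname{div}J$, where $J$ vanishes outside $\{\max(f,f')\ge1/2\}$. Then $W(f,f')\lesssim\|J\|_2$. Indeed, the linear interpolation has speed $\lesssim\|J\|_2/\sqrt{\min(s,1-s)}$ at time $s$ (Ambrosio et al., 2008, Theorem 8.3.1).
- **(F2)** A mean-zero function $f$ on a rectangle of diameter $\ell$ equals $\operatorname{div}J$ for a field $J$ supported in the rectangle with $\|J\|_2\lesssim\ell\|f\|_2$. This is the dual form of the Poincaré inequality.
- **(F3)** If a probability measure is proportional to $e^{\langle y,x\rangle-|x|^2/2\tau}$ times a log-concave measure, then $\operatorname{Var}\xi\le\tau\,\mathbb E|\nabla\xi|^2$ (Brascamp & Lieb, 1976). Multiplying the measure by a positive function whose maximum is at most twice its minimum at most doubles this constant.

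### 3.2 Euclidean Embeddings

**Definition 3.1 (Distortion at resolution $r$).** For a family $\mathcal C$ of measures, $D_r(\mathcal C)$ is the infimum of those $D$ for which some map $T$ from $\mathcal C$ into a Hilbert space satisfies
$$\|T\mu-T\nu\|\le D\max\{W(\mu,\nu),r\}\quad\text{for all }\mu,\nu,$$
$$\|T\mu-T\nu\|\ge W(\mu,\nu)\quad\text{whenever }W(\mu,\nu)\ge r.$$

An embedding is *coarse* if the embedded distance is bounded above and below by nondecreasing functions of $W$ that tend to infinity. It is *uniform* if it and its inverse are uniformly continuous.

By Schoenberg's theorem, every Euclidean seminormed space or Hilbert space has a map $\varphi$ into the unit sphere of a Hilbert space with $\langle\varphi(u),\varphi(v)\rangle=e^{-|u-v|^2}$. In particular,
$$\min(1,|u-v|^2)\le\|\varphi(u)-\varphi(v)\|^2\le2\min(1,|u-v|^2).\tag{1}$$
By John's theorem, any seminorm $N$ in dimension at most $m$ has a Euclidean seminorm $|\cdot|$ with $N/\sqrt m\le|\cdot|\le N$.

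## 4 An Encoder for Mixtures

Inside a small Gaussian window, a transport potential is nearly constant on each cluster, so $k$ numbers describe it approximately. The encoder measures a distribution against a few functions that can reproduce those numbers.

Fix a $k$-template $\rho$, $\kappa\ge1$ and $0<r\le1/2$. Put $n=\lceil\log_2(C_0k\kappa^2/r)\rceil$, where $C_0$ is a large universal constant, and put $\tau_j=4^{-j}$.

Draw $X\sim\rho$ by first drawing its component. Let $Z_0$ be constant. For $1\le j\le n$, partition $\mathbb R^d$ into cubes of diameter $\tau_j/4$, and let $Z_j$ be the cube containing $X+\sqrt{\tau_j}G_j$. Here the $G_j$ are independent standard Gaussians. Write $\rho^z$ for the law of $X$ given $Z_j=z$, and $\rho_i^z$ when we also condition on component $i$. Let $\mathcal B$ be the set of functions on $\mathbb R^d$ that vanish at $0$ and have a 1-Lipschitz gradient.

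> **Algorithm 1 (Encoder for $\mathcal R(\rho,\kappa)$).**
>
> 1. **Test functions.** For each value $z$ of each $Z_j$ and each $b\in\{1,\frac12,\dots,2^{-n}\}$, consider the functions $\xi\in\mathcal B$ with $\|\nabla\xi\|_{L^2(\rho^z)}\le b$, and their mean vectors $(\int\xi\,d\rho_i^z)_i$. Choose at most $k$ of these functions so that every such mean vector is a combination of theirs with coefficients in $[-2,2]$. Let $V_z$ be the span of the functions chosen for all $b$.
> 2. **Windows.** A window at level $j\ge1$ is a value $\omega=(z,z')$ of $(Z_j,Z_{j-1})$. Set $V_\omega=V_z+V_{z'}$ and $q_\omega(\zeta)=\mathbb E[\,|\nabla\zeta(X)|^2+\zeta(X)^2/\tau_j\mid\omega]$. Level $0$ has a single window, with $V_\omega=V_{Z_0}$ and $q_\omega(\zeta)=\mathbb E|\nabla\zeta(X)|^2$.
> 3. **Local norms.** For $b=2^l$ with integer $|l|\le2n$, define a seminorm on $V_\omega^*$ by $N_{\omega,b}(\lambda)=b^{-1}\sup\{\lambda(\zeta):\zeta\in V_\omega\cap\mathcal B,\ q_\omega(\zeta)\le b^2\}$. Let $|\cdot|_{\omega,b}$ be its John seminorm, and let $\varphi_{\omega,b}$ be the corresponding map in (1).
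> 4. **Encoding.** Given $\mu$, set $\lambda_\omega^\mu(\zeta)=\mathbb E[\frac{d\mu}{d\rho}(X)\zeta(X)\mid\omega]$. Return $T\mu=\bigoplus_{j,\omega,b}\sqrt{\mathbb P(\omega)}\;b\;\varphi_{\omega,b}(\lambda^\mu_\omega/b)$.

The mean vectors in Step 1 form a bounded set. A basis of their span, chosen among them with at least half the supremal determinant, has the required property by Cramer's rule. This is a barycentric spanner (Awerbuch & Kleinberg, 2008). Each $V_\omega$ has dimension at most $m=2k(n+1)$, whatever the value of $d$.

## 5 Embedding Mixtures of Log-Concave Distributions

**Theorem 5.1 (Lower Bound).** *For every integer $n\ge2$ and every $0<\varepsilon\le1/2$, there are a number $\Delta\ge(\varepsilon2^{-n})^C$, a finite cohort $\mathcal C$ of probability measures in the unit disc, and a random triple $(\mu,\mu_{\rm near},\mu_{\rm far})$ of its members with the following properties.*

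1. *Always $W(\mu,\mu_{\rm near})\le\Delta$ and $W(\mu,\mu_{\rm far})\ge c\sqrt{n/\log n}\,\Delta$.*
2. *Every map $T$ from $\mathcal C$ into the unit sphere of a Hilbert space satisfies*
$$\mathbb E\|T\mu-T\mu_{\rm far}\|^2\le\mathbb E\|T\mu-T\mu_{\rm near}\|^2+\varepsilon .$$

*The cohort can be taken to be of either of two types.*

- *(a) There are two disjoint congruent squares, depending on $n$ and $\varepsilon$, on each of which every member has a concave density and mass $1/2$. Moreover $\mathcal C\subset\mathcal R(\rho,2)$, where $\rho$ is uniform on their union.*
- *(b) Every member is uniform on a union of two disjoint convex bodies of equal area.*

The mechanism is a competition between two routes. An excess of mass near the gap can flow within its own cluster at quadratic cost, or cross the gap at linear cost. In the plane, every dyadic length scale contributes equally to the first cost. OT uses whichever route is cheaper. A Hilbert distance that detects flows at all $n$ scales must instead overcharge some crossings or some cheap flows. The proof is in Supplementary Section A.

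**Theorem 5.2 (Upper Bound).** *Let $\rho$ be a $k$-template in any dimension, let $\kappa\ge1$ and let $0<r\le1/2$. After rescaling, the encoder of Algorithm 1 is $D$-Lipschitz on $\mathcal R(\rho,\kappa)$ and contracts no distance that is at least $r$, where*
$$D\lesssim\kappa k^{3/2}\log^2(k\kappa/r).$$

The proof, in Section B, approximates one transport potential separately at every level and adds the differences. Each approximation is made directly from that potential, so losses at different levels do not multiply.

## 6 Consequences

### 6.1 Two Convex Shapes (No Bounded Distortion)

**Corollary 6.1.** *For all sufficiently small $r$, there is a finite cohort of either type in Theorem 5.1 with*
$$D_r(\mathcal C)\gtrsim\sqrt{\log(1/r)/\log\log(1/r)}.$$
*The family of all uniform distributions on unions of two convex bodies in $\mathbb R^2$ has no bi-Lipschitz, coarse or uniform embedding into Hilbert space.*

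*Proof.* Take $\varepsilon=1/2$ and put $L_n=c\sqrt{n/\log n}$. Suppose a Hilbert-valued map $T$ sends every near pair to within distance $a>0$. Then it sends some far pair to within distance $2a$. Otherwise $\varphi(T/2a)$ would have squared distances at most $2-2e^{-1/4}<0.45$ on near pairs and at least $2-2/e>1.26$ on far pairs, contradicting Theorem 5.1.

Hence $D_r(\mathcal C)\ge L_n/2$ whenever $r\le\Delta$, which allows $n$ of order $\log(1/r)$.

The family in the second claim is closed under dilation. Dilating so that $\Delta=1$ excludes coarse embeddings, and hence bi-Lipschitz ones. Dilating so that $L_n\Delta=1$ excludes uniform embeddings. ∎

The bound persists for point clouds. Rounding to a grid of side $c\Delta$, and then rounding the masses, approximates each member within $\Delta/2$ by a uniform cloud of $O(\Delta^{-4})$ points. Clouds of $p$ points that discretize two convex shapes can therefore require distortion $\gtrsim\sqrt{\log p/\log\log p}$.

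### 6.2 Moving Clusters (No Fixed Template)

**Theorem 6.2.** *Fix log-concave measures $\sigma_1,\dots,\sigma_k$ in $B\subset\mathbb R^d$. Let $\mathcal M$ be the union of $\mathcal R(\rho,\kappa)$ over all $\rho=\sum_i\alpha_i(A_i)_\#\sigma_i$, where $\alpha$ is any probability vector and the $A_i$ are any affine maps of $B$ into itself. For $0<r\le1/2$,*
$$D_r(\mathcal M)\lesssim\kappa k^{5/2}d^2\log^{7/2}(k\kappa/r).$$

For example, this covers all densities within a factor $\kappa$ of some mixture of uniform measures on $k$ ellipsoids in $B$. The proof is in Section C.

## 7 Discussion

A bound on the number of clusters does not guarantee a Wasserstein embedding of bounded distortion, even when each cluster is uniform on a convex planar set. For bounded reweightings of a template it does guarantee polylogarithmic distortion, independently of the dimension.

The lower bound grows slowly and uses a very narrow gap. It concerns particular distributions of near and far pairs, so it is compatible with the high correlations over uniformly sampled pairs reported by Haviv et al. (2024).

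We have not determined the exact power of $\log(1/r)$ for templates, which lies between $1/2$ and $2$. Our upper bounds do not cover the family of all $k$-component log-concave mixtures with freely varying shapes. Finally, Algorithm 1 establishes existence, and we make no claim about its running time.

## References

- Aharoni, I., Maurey, B., and Mityagin, B. Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces. *Israel J. Math.* 52, 1985.
- Alberts, T., Xu, Y., and Ye, Q. Joint stochastic localization and applications. arXiv:2505.13410, 2025.
- Ambrosio, L., Gigli, N., and Savaré, G. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.
- Andoni, A., Krauthgamer, R., and Razenshteyn, I. Sketching and embedding are equivalent for norms. *SIAM J. Comput.* 47, 2018.
- Andoni, A., Naor, A., and Neiman, O. Snowflake universality of Wasserstein spaces. *Ann. Sci. Éc. Norm. Supér.* 51, 2018.
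- Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74, 2008.
- Ball, K. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.* 2, 1992.
- Brascamp, H. and Lieb, E. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.
- Courty, N., Flamary, R., and Ducoffe, M. Learning Wasserstein embeddings. arXiv:1710.07457, 2017.
- Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.
- Gartland, C., Ostrovskii, M., Rabani, Y., and Young, R. $L_1$-distortion of Earth mover distances and transportation cost spaces on high dimensional grids. arXiv:2602.19434, 2026.
- Haviv, D., Kunes, R. Z., Dougherty, T., Burdziak, C., Nawy, T., Gilbert, A., and Pe'er, D. Wasserstein Wormhole: Scalable optimal transport distance with transformers. *ICML*, 2024.
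- Khot, S. and Naor, A. Nonembeddability theorems via Fourier analysis. *Math. Ann.* 334, 2006.
- Letrouit, C. and Mérigot, Q. Embedding large subsets of Wasserstein spaces into Banach spaces. arXiv:2610.12029, 2026.
- Loeper, G. Uniqueness of the solution to the Vlasov–Poisson system with bounded density. *J. Math. Pures Appl.* 86, 2006.
- Naor, A. and Schechtman, G. Planar earthmover is not in $L_1$. *SIAM J. Comput.* 37, 2007.
- Ohta, S. Markov type of Alexandrov spaces of non-negative curvature. *Mathematika* 55, 2009.
- Peyre, R. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.* 24, 2018.
- Tong, A., et al. Diffusion Earth mover's distance and distribution embeddings. *ICML*, 2021.

---

# Supplementary Materials

## A Distortion Lower Bound

### A.1 The Cohort

Integers $A$ and $R$ will be chosen in Section A.4. Divide $[0,1]$ into $A$ equal *blocks*, and each block into $2^n$ *sites* of width $w=1/(A2^n)$. Each block contains $2^j$ dyadic intervals of level $j$, for $0\le j\le n$.

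For a vector $u$ indexed by sites, let $u(I)$ be its sum over the sites in $I$, and set
$$\mathcal T(u)=\sum_Iu(I)^2,$$
where $I$ runs over the dyadic intervals of all blocks. Put $\eta=2^{-n}$. Let $\Lambda$ be the group of vectors with entries in $\eta\mathbb Z$ and zero sum on every block.

Fix a smooth probability density $\beta$ compactly supported in $(0,1)$. Put $g=c_0w^3/R$, where $c_0$ is a small universal constant. Number the sites $p=0,1,\dots$, and define
$$s_u(x)=g^2\sum_pu_p\,w^{-1}\beta(x/w-p).$$

For $(x,y)\in\mathbb R^2$, write $t=|y|-g$. The conditions $0\le x\le1$ and $0\le t\le1$ describe two squares $Q_+$ and $Q_-$. Below, $\pm$ is the sign of $y$. For $h\in\Lambda$ with $\|h\|_\infty\le R$, define $f_h$ in one of two ways.

- **Type (a).** Let $m_\pm$ be the center of $Q_\pm$. On $Q_\pm$, set
$$f_h=\tfrac{13}{12}-\tfrac12|(x,y)-m_\pm|^2\pm s_h(x)\,w^{-1}\beta(t/w),$$
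and set $f_h=0$ elsewhere.
- **Type (b).** Let $f_h$ be the indicator of $\{0\le x\le1,\ -a_\pm(x)\le t\le1\}$, where $a_\pm(x)=g/8+gx(1-x)\pm s_h(x)$.

For small $c_0$ we have $|s_h|\le g/8$ and $|s_h''|\le2g$. Thus $a_\pm$ is concave with values in $[0,g/2]$, and both sets in (b) are convex. The last term in (a) has absolute value at most $1/12$ and Hessian norm at most $Cg^2R/w^4\le1$. So the density in (a) is concave on each square.

In both types, $f_h\le2$ everywhere, $f_h\ge3/4$ on $Q_\pm$, and $f_h=0$ where $|y|<g/2$. The two components have equal mass. The total mass is independent of $h$ and lies in $[2,3]$.

Let $\mu_h$ be obtained by normalizing $f_h$ and shrinking the plane by a factor of 2. It is supported in the unit disc. These operations multiply all distances by a common factor of order one, so we work with $f_h$.

### A.2 Transport Estimates

**Lemma A.1.** *Suppose $h-h'=u'+u''$, where all four vectors lie in $\Lambda$ and have entries bounded by $R$. Then*
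$$W(f_h,f_{h'})^2\lesssim g^4\big(\|u'\|_1+\|u'\|_2^2+\mathcal T(u'')\big).$$

*Proof.* Define the signed layer $L_u^\delta=\pm s_u(x)\,\delta^{-1}\mathbf 1_{\{0\le t\le\delta\}}$. Both $L^g_{u'}$ and $L^w_{u''}$ are bounded by $1/8$. We pass through the densities
$$f_h\ \to\ f_{h'}+L^g_{u'}+L^w_{u''}\ \to\ f_{h'}+L^w_{u''}\ \to\ f_{h'},$$
all of which are at least $1/2$ on $Q_\pm$.

*First step.* The difference has integral zero on each vertical half-line starting at $y=0$. Integrating it vertically gives a field $J$ with $|J|\le2(|s_{u'}|+|s_{u''}|)$, supported in $-g/2\le t\le w$. Where $t<0$, this field is nonzero only inside one of the two shapes being compared. By (F1), the squared cost is
$$\lesssim w\int(s_{u'}^2+s_{u''}^2)\lesssim g^4(\|u'\|_2^2+\|u''\|_2^2).$$
Note that $\|u''\|_2^2\le\mathcal T(u'')$.

*Second step.* Reflection across the gap carries the positive part of $L^g_{u'}$ to its negative part. It moves a mass $g^2\|u'\|_1$ by at most $4g$. Leaving all other mass in place gives squared cost at most $16g^4\|u'\|_1$.

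*Third step.* We work in each square separately, in coordinates $(x,t)$. Let $\upsilon_I$ be the uniform probability density on $I\times[|I|/2,|I|]$, and let $\hat I$ be the dyadic parent of $I$.

By (F2), $\upsilon_I-\upsilon_{\hat I}$ is the divergence of a field of norm $\lesssim1$ supported in $\hat I\times[|I|/2,2|I|]$. Likewise, for a site $I$, the unit-mass layer of depth $w$ at $I$ differs from $\upsilon_I$ by the divergence of a field of norm $\lesssim1$ supported in $I\times[0,w]$. All these rectangles have bounded overlap.

Since $u''$ sums to zero on each block,
$$\sum_{I\text{ a site}}u''(I)\,\upsilon_I=\sum_{I\text{ of level}\ \ge1}u''(I)(\upsilon_I-\upsilon_{\hat I}).$$
Adding the fields gives $L^w_{u''}=\operatorname{div}J$ with $\|J\|_2^2\lesssim g^4\mathcal T(u'')$. Apply (F1), and combine the three steps by the triangle inequality. ∎

For an interval $I$ of level $j<n$, let $\chi_I\in\Lambda$ equal $2^{j+1-n}$ on the sites of its left half, $-2^{j+1-n}$ on those of its right half, and zero elsewhere. Its sums on the two halves are $\pm1$.

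**Lemma A.2.** *Suppose $h-h'=\sum_{I\in S}\epsilon_I\chi_I$, where $\epsilon_I=\pm1$ and all intervals in $S$ have the same level. Then $W(f_h,f_{h'})^2\gtrsim g^4|S|$.*

*Proof.* Let $\ell\ge2w$ be the common length of the intervals, and let $x_I$ be the left endpoint of $I$. Put $\psi=0$ on the lower half-plane. On the upper half-plane put
$$\psi=\min\{1,(2-t/\ell)_+\}\sum_{I\in S}\epsilon_I\mathbf 1_I(x)\sin\frac{2\pi(x-x_I)}{\ell}.$$

The difference $f_h-f_{h'}$ is supported in $t\le w$, where the first factor equals 1. Its horizontal marginal on the upper half-plane is $s_{h-h'}$. On each half of an interval in $S$, this marginal has the sign of $\psi$, absolute mass $g^2$, and absolute value $\lesssim g^2/\ell$. A constant fraction of its mass therefore lies where $|\psi|\ge c$. Hence
$$\int\psi\,(f_h-f_{h'})\gtrsim g^2|S|.$$

Take $z,z'$ in the supports of the two densities. If $|z-z'|\ge g$, then $g^2|\psi(z)-\psi(z')|\le2|z-z'|^2$. Otherwise the two points lie on the same side of the gap, and
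$$|\psi(z)-\psi(z')|\lesssim\ell^{-1}|z-z'|\,\mathbf 1_U(z).$$
Here $U$ is the $g$-neighborhood of the support of $\psi$, which has area $\lesssim|S|\ell^2$.

Integrating against an optimal coupling and using Cauchy–Schwarz gives
$$g^4|S|\lesssim W^2+g^2\sqrt{|S|}\,W.$$
This implies the claim. ∎

### A.3 Near and Far Perturbations

Let $F(s)=s^2$ for $|s|\le1$, and $F(s)=2|s|-1$ otherwise. This function is convex.

**Lemma A.3.** *Let $\theta$ be a real function on the sites of one block. Let $\theta^{(j)}$ be obtained by averaging it on each interval of level $j$, and put $v_j=\operatorname{avg}(\theta^{(j+1)}-\theta^{(j)})^2$. Then*
$$\sum_{j=0}^{n-1}\min(2^{-j},v_j)\le5\operatorname{avg}F(\theta).$$

*Proof.* Put $a=\operatorname{avg}F(\theta)$. The terms with $2^{-j}\le2a$ sum to at most $4a$.

If there are other terms, let $j_*$ be their largest index. By Jensen's inequality, $F(\theta^{(j_*+1)})\le2^{j_*+1}a<1$ at every site. So $F$ is quadratic on all values of $\theta^{(j_*+1)}$. Orthogonality of martingale differences and Jensen's inequality give
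$$\sum_{j\le j_*}v_j\le\operatorname{avg}(\theta^{(j_*+1)})^2=\operatorname{avg}F(\theta^{(j_*+1)})\le a.\qquad∎$$

We now define two random elements of $\Lambda$.

**The far perturbation.** Choose $j$ uniformly from $\{0,\dots,n-1\}$. Activate each block independently with probability $2^{-j-2}$. Let $S$ consist of all intervals of level $j$ in active blocks. Set $u_{\rm far}=\sum_{I\in S}\epsilon_I\chi_I$, with independent uniform signs.

**The near perturbation.** Call a site $p$ *free* if it is not the first site $o(p)$ of its block, and put $d_p=e_p-e_{o(p)}$. Let $\gamma=100/(n2^n)$ and $\iota=\lceil\log_2n\rceil$. Independently for each free site $p$:

- for each $0\le i\le\iota$, add to $u'$ a $\mathrm{Poisson}(\gamma2^i)$ number of jumps $\pm2^{-i}d_p$;
- add to $u''$ a $\mathrm{Poisson}(\gamma/(n\eta^2))$ number of jumps $\pm\eta d_p$.

All counts and signs are independent, and the signs are uniform. Set $u_{\rm near}=u'+u''$.

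The vectors $\eta d_p$ form a basis of $\Lambda$. Hence every character of $\Lambda$ has the form $u\mapsto e^{\mathrm i\langle\theta,u\rangle}$, where $\theta$ vanishes on first sites and $|\theta_p|\le\pi/\eta$.

**Lemma A.4.** *For every such $\theta$,*
$$\mathbb E\cos\langle\theta,u_{\rm far}\rangle\ \ge\ \exp\Big(-\frac5{n2^n}\sum_pF(\theta_p)\Big)\ \ge\ \mathbb E\cos\langle\theta,u_{\rm near}\rangle .$$

*Proof.* Given $j$, the left side is a product over blocks. A block contributes $1-2^{-j-2}q$, where $q=1-\prod_I\cos\langle\theta,\chi_I\rangle$ and $I$ runs over its intervals of level $j$.

For $c_I\in[-1,1]$ we have $1-\prod c_I\le\sum(1-c_I)$. Also $\sum_I\langle\theta,\chi_I\rangle^2=2^{j+2}v_j$. Hence $0\le q\le\min(2,2^{j+1}v_j)$. Since $1-s\ge e^{-2s}$ on $[0,1/2]$, the block contributes at least $\exp(-\min(2^{-j},v_j))$. Multiply over blocks, average over $j$ using convexity of the exponential, and apply Lemma A.3. This proves the first inequality.

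The right side equals $\exp(-\gamma\sum_pG(\theta_p))$, where
$$G(s)=\sum_{i=0}^{\iota}2^i\big(1-\cos(2^{-i}s)\big)+\frac{1-\cos(\eta s)}{n\eta^2}.$$
For $|s|\le\pi/\eta$ we bound $G$ by a single term, using $1-\cos y\ge y^2/5$ on $[-\pi,\pi]$.

- If $|s|\le1$, the term $i=0$ is at least $s^2/5$.
- If $2^{i-1}<|s|\le2^i$ with $1\le i\le\iota$, term $i$ is at least $|s|/10$.
- If $|s|>2^\iota\ge n$, the last term is at least $s^2/(5n)\ge|s|/5$.

Thus $G\ge F/20$, which proves the second inequality. ∎

### A.4 Proof of Theorem 5.1

**Sizes of the perturbations.** Given $j$, the count $|S|$ has mean $A/4$ and variance at most $A2^n$. By Chebyshev's inequality, $|S|\ge A/8$ except with probability $\lesssim2^n/A$.

The quantity $K=\|u'\|_1+\|u'\|_2^2+\mathcal T(u'')$ is a sum of independent contributions from the $A$ blocks. Cross terms between jumps have mean zero, and $\mathcal T(d_p)\le2n$. So the expected contribution of one block is at most
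$$2^n\gamma\Big(2(\iota+1)+2\sum_{i\ge0}2^{-i}+\frac{2n}{n}\Big)\lesssim\frac{\log n}{n}.$$

The number $N$ of jumps in a block is Poisson with mean $\lesssim4^n$. The block's contribution is $\lesssim nN^2$, so its variance is at most $2^{Cn}$. Hence $K\lesssim A\log n/n$ except with probability $2^{Cn}/A$.

Choose $A=\lceil2^{C_1n}/\varepsilon\rceil$, with $C_1$ large enough that these two exceptional events have total probability at most $\varepsilon/16$.

**The base point.** Let $R_0=\lceil C_2A4^n/\varepsilon\rceil$ and $R=2^nR_0$. Define
$$\Omega=\{h\in\Lambda:\ 0\le h_p<R_0\text{ for every free site }p\}.$$
Its elements have entries bounded by $R$. The cohort is $\mathcal C=\{\mu_h:h\in\Omega\}$.

Draw $h$ uniformly from $\Omega$, independently of the perturbations. For fixed $u\in\Lambda$ we have $\mathbb P(h+u\notin\Omega)\le\|u\|_1/R_0$. Moreover,
$$\mathbb E\big(\|u_{\rm far}\|_1+\|u'\|_1+\|u''\|_1\big)\lesssim A4^n.$$
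For large $C_2$, there is therefore an event $\mathcal G$ of probability at least $1-\varepsilon/8$ on which:

- $h+u_{\rm near}$ and $h+u_{\rm far}$ lie in $\Omega$;
- the entries of $u'$ and $u''$ are bounded by $R$;
- $|S|\ge A/8$ and $K\lesssim A\log n/n$.

Our triple is $(\mu_h,\mu_{h+u_{\rm near}},\mu_{h+u_{\rm far}})$ conditioned on $\mathcal G$. Lemmas A.1 and A.2 give property 1 with $\Delta=Cg^2\sqrt{A\log n/n}$. The numbers $A$, $R$ and $1/g$ are bounded by a fixed power of $2^n/\varepsilon$, so $\Delta\ge(\varepsilon2^{-n})^C$.

**The inequality.** Let $T$ take values in a unit sphere. Define $H(h)=T\mu_h$ on $\Omega$ and $H=0$ on the rest of $\Lambda$. By Plancherel's theorem,
$$\sum_{h\in\Lambda}\langle H(h),H(h+u)\rangle=\int\|\widehat H(\theta)\|^2\cos\langle\theta,u\rangle\,d\theta,$$
where $d\theta$ is normalized Haar measure on the characters. Lemma A.4 then gives, before conditioning,
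$$\mathbb E\langle H(h),H(h+u_{\rm far})\rangle\ge\mathbb E\langle H(h),H(h+u_{\rm near})\rangle.$$

Both inner products lie in $[-1,1]$. After conditioning on $\mathcal G$, the inequality can therefore fail by at most $2(\varepsilon/8)/(1-\varepsilon/8)\le\varepsilon/2$. Since $\|a-b\|^2=2-2\langle a,b\rangle$ for unit vectors, property 2 follows. ∎

## B Distortion Upper Bound

We use the notation of Section 4. Fix $\mu,\nu\in\mathcal R(\rho,\kappa)$. Write $W=W(\mu,\nu)$, $h=d(\mu-\nu)/d\rho$ and $\lambda_\omega=\lambda_\omega^\mu-\lambda_\omega^\nu$, so that $|h|\le\kappa$. Define the local cost
$$\Phi_\omega=\sup_{\zeta\in V_\omega\cap\mathcal B}\big(\lambda_\omega(\zeta)-q_\omega(\zeta)\big)\ge0 .$$
Let $E_j=\sum_\omega\mathbb P(\omega)\Phi_\omega$, summed over the windows of level $j$.

### B.1 Local Costs and the Wasserstein Distance

**Lemma B.1.** *For every $j$, we have $E_j\le5\kappa W^2$.*

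*Proof.* Choose $\zeta_\omega\in V_\omega\cap\mathcal B$, with only finitely many nonzero. Let $\mathbb E_x$ denote expectation over the window given $X=x$. Put
$$\bar\zeta(x)=\mathbb E_x\zeta_\omega(x),\qquad e(x)^2=\mathbb E_x\big[|\nabla\zeta_\omega(x)|^2+\zeta_\omega(x)^2/\tau_j\big],$$
omitting the last term when $j=0$. With $\delta=|x-x'|$, we claim that
$$\bar\zeta(x)-\bar\zeta(x')\le2\delta\,(e(x)+e(x'))+\delta^2/2.\tag{2}$$

For $j=0$ this is Taylor's inequality. For $j\ge1$ and $\delta^2>\tau_j$, it follows from $|\bar\zeta|\le\sqrt{\tau_j}\,e$. In the remaining case write
$$\bar\zeta(x)-\bar\zeta(x')=(\mathbb E_x-\mathbb E_{x'})\zeta_\omega(x)+\mathbb E_{x'}[\zeta_\omega(x)-\zeta_\omega(x')].$$
The second term is at most $\delta e(x')+\delta^2/2$. The window is a function of Gaussian observations, so the $\chi^2$-divergence between its two laws is at most
$$e^{\delta^2/\tau_j+\delta^2/\tau_{j-1}}-1\le4\delta^2/\tau_j.$$
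By Cauchy–Schwarz the first term is at most $2\delta e(x)$. This proves (2).

Integrate (2) against an optimal coupling and use $\mu,\nu\le\kappa\rho$. With $\|e\|=\|e\|_{L^2(\rho)}$, we get
$$\sum_\omega\mathbb P(\omega)\big(\lambda_\omega(\zeta_\omega)-q_\omega(\zeta_\omega)\big)=\int\bar\zeta\,d(\mu-\nu)-\|e\|^2\le4\sqrt\kappa\,W\|e\|+\tfrac12W^2-\|e\|^2\le5\kappa W^2.$$
Take the supremum over the $\zeta_\omega$. ∎

The next lemma is a form of Minty's parametrization of a monotone map.

**Lemma B.2.** *There is $\xi\in\mathcal B$ with $|\nabla\xi|\le1$ almost everywhere for $\rho$, such that*
$$\int\xi\,d(\mu-\nu)\ge W^2/8,\qquad\int|\nabla\xi|^2d\rho\le\kappa W^2/4.$$

*Proof.* An optimal coupling is concentrated on pairs with $y\in\partial U(x)$, for some proper lower semicontinuous convex function $U$. Its Moreau envelope $M(u)=\min_x\{U(x)+|u-x|^2/2\}$ is convex and has a 1-Lipschitz gradient. On these pairs, $\nabla M(x+y)=y$.

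Put $\xi(z)=(|z|^2-M(2z)+M(0))/4$. Its gradient is $\frac12$-Lipschitz and equals $(x-y)/4$ at $(x+y)/2$. Expanding about this midpoint gives
$$\xi(x)-\xi(y)\ge|x-y|^2/8,\qquad|\nabla\xi(x)|\le|x-y|/2\le1.$$
Integrate these inequalities and use $\rho\le\kappa\mu$. ∎

**Lemma B.3.** *If $W\ge r$, then $\sum_{j=0}^nE_j\gtrsim W^2/(nk^2\kappa)$.*

*Proof.* For $j\ge1$, fix a point $y_z$ in the cube $z$. On $B$, the likelihood $\mathbb P(Z_j=z\mid X=x)$ equals $e^{\langle y_z,x\rangle/\tau_j-|x|^2/2\tau_j}$ times a function that varies by a factor of at most $e^{1/2}<2$. By (F3),
$$\operatorname{Var}_{\rho_i^z}\zeta\le2\tau_j\int|\nabla\zeta|^2d\rho_i^z.\tag{3}$$
This also holds for $j=0$, by comparing $\rho_i$ with $e^{-|x|^2/2}\rho_i$.

Take $\xi$ from Lemma B.2. For each $z$, let $b_z$ be the smallest number in $\{1,\frac12,\dots,2^{-n}\}$ that is at least $\|\nabla\xi\|_{L^2(\rho^z)}$. At every level,
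$$\mathbb E\,b_{Z_j}^2\le\kappa W^2+4^{-n}\le2\kappa W^2.$$

Step 1 of Algorithm 1 provides $\xi_z\in V_z\cap2k\mathcal B$ with $\|\nabla\xi_z\|_{L^2(\rho^z)}\le2kb_z$ and with the same mean as $\xi$ under every $\rho_i^z$. Apply (3) to $\xi-\xi_z$ on each component and average. We obtain
$$\mathbb E|\nabla\xi_{Z_j}(X)|^2\le8k^2\kappa W^2,\qquad\mathbb E\,(\xi-\xi_{Z_j})(X)^2\le36\,\tau_jk^2\kappa W^2.\tag{4}$$

Put $\zeta_0=\xi_{Z_0}$ and $\zeta_j=\xi_{Z_j}-\xi_{Z_{j-1}}$ for $j\ge1$. The function $\zeta_j$ is determined by the window $\omega$ at level $j$ and lies in $V_\omega\cap4k\mathcal B$. By (4), $\mathbb E\,q_\omega(\zeta_j)\lesssim k^2\kappa W^2$.

Also by (4), provided $C_0\ge96$,
$$\big|\mathbb E\,h(X)(\xi-\xi_{Z_n})(X)\big|\le6k\kappa^{3/2}2^{-n}W\le W^2/16.$$
Telescoping gives $\sum_j\mathbb E\,h(X)\zeta_j(X)\ge W^2/16$.

For $0<s\le1/(4k)$, the function $s\zeta_j$ is admissible in the definition of $\Phi_\omega$. Hence
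$$\sum_jE_j\ge sW^2/16-Cs^2nk^2\kappa W^2,$$
where we may assume $C\ge1$. Choose $s=1/(32Cnk^2\kappa)$. ∎

### B.2 Proof of Theorem 5.2

Put $\Psi_\omega=\sum_b\min(b^2,|\lambda_\omega|_{\omega,b}^2)$, summed over the $4n+1$ values of $b$ in Step 3. By (1), $\|T\mu-T\nu\|^2$ is within a factor of 2 of $\sum_{j,\omega}\mathbb P(\omega)\Psi_\omega$. We claim that
$$\frac{\Phi_\omega-16^{-n}}{4m}\le\Psi_\omega\le4(4n+1)\Phi_\omega.\tag{5}$$

For the right inequality, fix $b$ and put $N=N_{\omega,b}(\lambda_\omega)$. Multiply a nearly extremal $\zeta$ in the definition of $N$ by $\min(1,N/2b)$, and use it in the definition of $\Phi_\omega$. This gives $\Phi_\omega\ge\min(b^2,N^2/4)$. Sum over $b$.

For the left inequality, note first that $\Phi_\omega\le16^n$. Indeed, $\Phi_\omega\le\kappa^2\tau_j/4$ for $j\ge1$ because $|h|\le\kappa$, and $\Phi_\omega\le20\kappa$ for $j=0$ by Lemma B.1.

Suppose an admissible $\zeta$ has value $a=\lambda_\omega(\zeta)-q>16^{-n}$, where $q=q_\omega(\zeta)$. Then some $b$ in Step 3 satisfies $a/4<b^2\le a$.

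- If $q\le b^2$, then $N_{\omega,b}(\lambda_\omega)\ge a/b\ge b$.
- If $q>b^2$, testing with $b\zeta/\sqrt q$ gives $N_{\omega,b}(\lambda_\omega)\ge(a+q)/\sqrt q\ge2\sqrt a\ge b$.

In both cases $\Psi_\omega\ge b^2/m\ge a/(4m)$. This proves (5).

Lemma B.1 and (5) give, for all pairs,
$$\|T\mu-T\nu\|^2\lesssim n^2\kappa W^2.$$

Now suppose $W\ge r$. The total additive loss in (5) is
$$(n+1)16^{-n}\le4^{-n}/n\le W^2/(C_0^2nk^2\kappa).$$
For large $C_0$, this is at most half the bound of Lemma B.3, whose constant does not depend on $C_0$. Since $m=2k(n+1)$,
$$\|T\mu-T\nu\|^2\gtrsim W^2/(n^2k^3\kappa).$$
Rescaling gives $D\lesssim\kappa k^{3/2}n^2$, and $n\lesssim\log(k\kappa/r)$. ∎

## C Moving Clusters

We prove Theorem 6.2 by combining the encoders of finitely many templates. Let $r_0$ be a power of 2 within a factor of 2 of $(r/k\kappa)^{C_3}$, where $C_3$ is a large universal constant.

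**A finite set of templates.** Choose an $r_0/2$-net of the affine maps of $B$ into itself, in the supremum norm on $B$. Choose a $cr_0^2/\kappa$-net of the probability vectors, in the $\ell_1$ norm. These give templates $\rho^1,\dots,\rho^M$ with
$$\log M\lesssim kd^2\log(k\kappa/r).$$
Repeat templates if necessary so that $M\ge16$. Put $\mathcal C_s=\mathcal R(\rho^s,2\kappa)$.

Any $\mu\in\mathcal M$ can be written as $\sum_i\alpha_i(A_i)_\#\big((f\circ A_i)\sigma_i\big)$ with $1/\kappa\le f\le\kappa$. Replace the weights and the pushforward maps by nearby elements of the nets, keep the factors $f\circ A_i$, and normalize. Changing the maps costs at most $r_0/2$ in $W$. Changing the weights costs $\lesssim cr_0^2$ in total variation, hence at most $r_0/2$ in $W$. The normalizing factor lies in $[1/2,2]$. Thus $\mu$ is within $r_0$ of some $\mathcal C_s$.

**Extension.** The space $(\mathcal P_2(\mathbb R^d),W)$ has nonnegative Alexandrov curvature (Ambrosio et al., 2008, Theorem 7.3.2). On such spaces, Hilbert-valued Lipschitz maps extend from any subset with a universal loss in the Lipschitz constant (Ball, 1992; Ohta, 2009). So Theorem 5.2 yields globally 1-Lipschitz maps $T_s$ with
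$$\|T_s\mu-T_s\nu\|\ge W(\mu,\nu)/D\qquad\text{for }\mu,\nu\in\mathcal C_s\text{ with }W(\mu,\nu)\ge r_0,$$
where $1\le D\lesssim\kappa k^{3/2}\log^2(k\kappa/r_0)$. Fix $C_3$ large enough that $20Dr_0\le r$.

**Combining the encoders.** For each power of two $\delta\in[r_0,1]$, let $a(\mu)\in\mathbb R^M$ be the unit vector proportional to $\big(M^{-W(\mu,\mathcal C_s)/\delta}\big)_s$. Put
$$P_\delta\mu=\delta\bigoplus_sa_s(\mu)\,\varphi(T_s\mu/\delta).$$
Each $\log a_s$ is $(2\log M/\delta)$-Lipschitz. It follows that $P_\delta$ is $O(\log M)$-Lipschitz.

For $\mu\in\mathcal M$, some unnormalized coordinate is at least $1/M$. The coordinates of $a(\mu)$ with $W(\mu,\mathcal C_s)>2\delta$ therefore have joint Euclidean norm at most $M\cdot\sqrt M\cdot M^{-2}\le1/4$.

Let $\mu,\nu\in\mathcal M$ have $W=W(\mu,\nu)\ge r$, and choose $\delta$ with $20D\delta\le W<40D\delta$. If both measures are within $2\delta$ of $\mathcal C_s$, then
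$$\|T_s\mu-T_s\nu\|\ge(W-6\delta)/D-6\delta\ge2\delta.$$
By Cauchy–Schwarz,
$$\langle P_\delta\mu,P_\delta\nu\rangle\le\delta^2\big(e^{-4}+\tfrac14+\tfrac14\big).$$
Both vectors have norm $\delta$, so $\|P_\delta\mu-P_\delta\nu\|\gtrsim\delta\gtrsim W/D$.

The direct sum of the maps $P_\delta$ has Lipschitz constant $\lesssim\log M\sqrt{\log(1/r_0)}$. Consequently
$$D_r(\mathcal M)\lesssim D\log M\sqrt{\log(1/r_0)}\lesssim\kappa k^{5/2}d^2\log^{7/2}(k\kappa/r).\qquad∎$$
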